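\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\SPM}{\operatorname{SPM}}
\newcommand{\ALG}{\operatorname{ALG}}
\newcommand{\betamax}{\overline\beta}
\newcommand{\vbar}{\overline v}
\newcommand{\pp}{\mathfrak p}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{Online Resource Allocation with Random Consumption:\\
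A Short Proof of the Regret Bound under Degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online resource allocation with finitely many request types, where
a request has a random reward and consumes a random multiple of a resource
vector fixed by its type. \citet{Zhang2026a} bounded the regret of the
sample-path marginal policy in this model with no non-degeneracy condition. The
bound depends on an exponent $\pp\ge1$ that measures how thin the size-weighted
distribution of value-to-size ratios can be. It is $O((\log T)^2)$ for $\pp=1$,
and $T^{1/2-1/(2\pp)}$ times a power of $\log T$ for $\pp>1$.

We give a short proof of this theorem from linear programming duality and
Hoeffding's inequality. The main step confines all typical hindsight cutoffs of
a type to one deterministic band of small mass, which is the same for every
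request size. The proof needs none of the original hypotheses on the law of the
ratio given the size, and it saves a factor of $\log T$ when $\pp>1$. We also
shorten the proof of the accompanying lower bound.
\end{abstract}

\section{Introduction}

A decision maker with fixed stocks of several resources faces $T$ requests, one
at a time. Each request offers a reward in exchange for a bundle of resources,
and it must be accepted or turned away before the next one is seen. The regret
of a policy is the expected amount by which its reward falls short of the best
allocation chosen in hindsight.

This paper concerns the model of \citet{Zhang2026a}, in which the bundle is a
random size times one of finitely many vectors. The main theorem of that paper
bounds the regret of a natural policy at every capacity, including those at
which the fluid relaxation is degenerate. Its proof passes through sixteen
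lemmas and propositions. We prove a stronger statement from three elementary
ones. The whole argument is in Section~\ref{sec:proof}.

\subsection{Literature review}

When requests take finitely many values, bounded regret is possible even under
degeneracy \citep{ArlottoGurvich2019,BumpensantiWang2020,VeraBanerjee2021}. For
continuous rewards, \citet{LiYe2022} and \citet{Bray2024} obtain logarithmic or
nearly logarithmic regret under non-degeneracy conditions.

\citet{BesbesEtAl2024} treat the multisecretary problem with gaps in the reward
distribution. They show that the thinness of the mass near a gap determines the
regret, with polynomial order $T^{1/2-1/(2\pp)}$ in the present notation. They
also introduce the simulation-based policy RAMS, whose exact-expectation form
is the policy studied here. \citet{JiangMaZhang2025} prove an $O((\log T)^2)$
bound for several resources, deterministic sizes, and reward densities bounded
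below. \citet{Zhang2026b} shows that this order cannot be improved in general.

The closest work is \citet{Zhang2026a}, which allows continuous sizes together
with degeneracy. The model, the weighted ratio measure, the theorem, and the
lower-bound instance below all come from that paper. We know of no other proof
of the theorem.

\subsection{Main results}

Let $\mu_k(I)$ be the expected size brought in one period by type-$k$ requests
whose reward per unit size lies in $I$. Suppose that each $\mu_k$ is supported
on an interval, and that subintervals of length $\ell$ have mass at least
$c\ell^{\pp}$. Theorem~\ref{thm:main} shows that, uniformly in the capacity,
the sample-path marginal policy has regret
\[
 O\bigl((\log T)^2\bigr)\quad(\pp=1),
 \qquad
 O\bigl(T^{1/2-1/(2\pp)}(\log T)^{(\pp+1)/(2\pp)}\bigr)\quad(\pp>1).
\]
This contains Theorem~2.5 of \citet{Zhang2026a}, which has further hypotheses
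and one more logarithm when $\pp>1$. Two one-type examples show the difference.

\begin{enumerate}[label=\emph{Example \arabic*.},leftmargin=*,labelindent=1.5em]
\item Reward and size are independent $\mathrm{Unif}[1,2]$ variables. Here
$\pp=2$, and the bound improves from $T^{1/4}(\log T)^{7/4}$ to
$T^{1/4}(\log T)^{3/4}$.
\item The reward equals $1$ and the size is $\mathrm{Unif}[1,2]$. Given the
size, the ratio is a point mass, which the earlier hypotheses exclude.
Theorem~\ref{thm:main} applies with $\pp=1$.
\end{enumerate}

\subsection{Overview of the analysis}

As in \citet{VeraBanerjee2021} and \citet{Bray2024}, we write regret as a sum
of one-period losses. As in \citet{BesbesEtAl2024}, we use only that the policy
takes the action with the smaller expected loss. From \citet{Zhang2026a} we
keep the plan of comparing the acceptance cutoffs of two typical futures, and
of bounding the loss by a mass times a width. Two changes make the proof short.

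\paragraph{Keep only the signs of a price difference.}
Complementary slackness, applied to two futures, gives one inequality for each
type. \citet{Zhang2026a} adds these inequalities with the differences of the
projected cutoffs as weights. Since the weights can be arbitrarily small, the
result is a bound on a product of width and mass, and reaching it takes a
Hoffman bound for optimal faces and Young's inequality. We observe that the
inequalities, and their counterparts for the resources, involve only the
\emph{signs} of the differences in cutoffs and prices. There are finitely many
sign patterns, so the weights can be drawn from a finite list fixed in advance.
One summation then bounds the mass between the cutoffs directly.

\paragraph{Use one band for all sizes.}
\citet{Zhang2026a} forms a separate band of cutoffs for each size of the
current request. The mass of that band under the law of the ratio given the
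size must then be compared with $\mu_k$, which calls for extra hypotheses and a
Hardy-type inequality. However, the current size moves the capacity by only a
bounded amount, so one band can hold the cutoffs for all sizes. The loss is
then at most the size times a function of the type and ratio. Its expectation
is an integral against $\mu_k$ by definition, and no conditional law appears.

\subsection{Further related work}

Obtaining a uniform constant from a finite list of cones is a classical device.
It underlies the error bound of \citet{Hoffman1952}, and sign-compatible
directions drive the proximity theorems of \citet{CookEtAl1986} and
\citet{HochbaumShanthikumar1990}. Our sign argument is a version of this device
in the space of prices. In online allocation, its nearest relative is the
Lipschitz property of primal solutions in \citet{JiangMaZhang2025}, which
builds on \citet{MangasarianShiau1987}. We invoke none of these results.

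Section~\ref{sec:model} sets up the model and states the theorem, and
Section~\ref{sec:proof} proves it. Section~\ref{sec:lower}, which is not needed
for that proof, treats the lower bound. Section~\ref{sec:conclusion} closes
with some remarks.

\section{Model, Assumptions, and Main Results}\label{sec:model}

We follow the notation of \citet{Zhang2026a} where possible.

\subsection{Model and the Sample-Path Marginal Policy}

Fix nonzero vectors $a^1,\dots,a^K\in\R_+^d$. The requests
$Z_t=(J_t,\beta_t,V_t)$, $t=1,\dots,T$, are independent copies of
$Z=(J,\beta,V)$. The \emph{type} $J$ takes each value in $\{1,\dots,K\}$ with
positive probability, the \emph{size} $\beta$ lies in $(0,\betamax]$, and the
\emph{reward} $V$ lies in $[0,\vbar]$. The \emph{ratio} is $R=V/\beta$.
Accepting $Z$ earns $V$ and uses the resources $\beta a^J$.

An online policy $\ALG$ chooses $x_t\in\{0,1\}$ after seeing $Z_1,\dots,Z_t$,
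subject to $\sum_t\beta_ta^{J_t}x_t\le b_T$, where $b_T\in\R_+^d$ is the
initial capacity. For a sequence $W$ of $n$ requests and $b\in\R_+^d$, let
\[
 \OPT_n(b;W)=\max\Bigl\{\sum_{i=1}^nV_ix_i:\ x\in[0,1]^n,\
 \sum_{i=1}^n\beta_ia^{J_i}x_i\le b\Bigr\}.
\]
Let $\Phi_n(b)$ be its expectation over i.i.d.\ requests, so that $\Phi_0=0$.
The regret is
\[
 \Reg_T(\ALG;b_T)=\Phi_T(b_T)-\E\sum_{t=1}^TV_tx_t .
\]
Suppose that $Z$ arrives when the remaining capacity is $b$ and $n$ further
requests are to come. The \emph{sample-path marginal policy} $\SPM$ accepts $Z$
exactly when
\begin{equation}\label{eq:spm}
 \beta a^J\le b
 \qquad\text{and}\qquad
 V\ge\Phi_n(b)-\Phi_n(b-\beta a^J).
\end{equation}

\subsection{The distributional assumption}

The \emph{weighted ratio measure} of type $k$ is
\[
 \mu_k(B)=\E\bigl[\beta\,\1\{J=k,\ R\in B\}\bigr],
 \qquad B\subseteq\R\text{ Borel}.
\]
Put $m=\min_k\mu_k(\R)>0$, and write $|I|$ for the length of an interval $I$.

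\begin{assumption}[Lower mass bound]\label{ass:mass}
There are $\pp\ge1$ and $c>0$ such that, for each $k$, the support $S_k$ of
$\mu_k$ is a compact interval and
\[
 \mu_k(I)\ge c\,|I|^{\pp}\qquad\text{for every interval }I\subseteq S_k .
\]
\end{assumption}

This is part of Assumption~1(a) of \citet{Zhang2026a}. We drop the upper mass
bound in~(a). We also drop parts~(b) and~(c), which concern the law of the
ratio given the size.

\subsection{Main Regret Bound}

\begin{theorem}[Regret of the sample-path marginal policy]\label{thm:main}
Under Assumption~\ref{ass:mass}, for every $T\ge1$ and every $b_T\in\R_+^d$,
\[
 \Reg_T(\SPM;b_T)\le
 \begin{cases}
 C\,(\log(eT))^2, & \pp=1,\\[1mm]
 C\,T^{1/2-1/(2\pp)}\,(\log(eT))^{(\pp+1)/(2\pp)}, & \pp>1,
 \end{cases}
\]
where $C$ depends only on $a^1,\dots,a^K$, $\betamax$, $\vbar$, $m$, $c$,
and $\pp$.
\end{theorem}

The policy and the benchmark are those of \citet[Theorem~2.5]{Zhang2026a}, the
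hypotheses are weaker, and the constant is again independent of $T$ and $b_T$.
Since $\log(eT)\ge1$, that theorem follows in full.

\subsection{Proof roadmap}

\paragraph{Step 1: An action costs at most the distance to a cutoff.}
Lemma~\ref{lem:loss} splits the regret into one-period losses and bounds each
by weak duality.

\paragraph{Step 2: Typical cutoffs lie in one band.}
Proposition~\ref{prop:band} places the cutoffs of all futures with empirical
error at most $\eps$ in a band of mass $O(\eps)$.

\paragraph{Step 3: Integrate over the band.}
With $n$ requests to come, Lemma~\ref{lem:conc} allows
$\eps\asymp\sqrt{\log n/n}$. By Assumption~\ref{ass:mass}, a ratio in the band
is within $O(\eps^{1/\pp})$ of one of its ends. The one-period loss is
therefore $O(\eps^{1+1/\pp})$, and we sum over $n$.

\section{Proof of the Main Regret Bound}\label{sec:proof}

We use linear programming duality in the following form. For $b\in\R_+^d$,
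\begin{equation}\label{eq:dual}
 \OPT_n(b;W)=\min_{\lambda\in\R_+^d}
 \Bigl\{\lambda\cdot b+\sum_{i=1}^n\beta_i\,(R_i-a^{J_i}\cdot\lambda)^+\Bigr\}.
\end{equation}
Call any minimizer $\lambda$ a \emph{price} for $(b,W)$, and call
$a^k\cdot\lambda$ its type-$k$ \emph{cutoff}. Complementary slackness holds
between every price and every optimal solution. That is, requests with ratio
strictly above their cutoff are fully accepted, those strictly below are
rejected, and resource $j$ is exhausted if $\lambda_j>0$.

\subsection{The per-stage loss}

Fix $n\ge0$ and $b\in\R_+^d$. Let $Z$ be the current request, and let $W$ be an
independent sequence of $n$ future requests. An action $x\in\{0,1\}$ is
\emph{feasible} if $x\beta a^J\le b$. Its loss in hindsight is then
\[
 L_x=\OPT_{n+1}(b;Z,W)-xV-\OPT_n(b-x\beta a^J;W)\ \in\ [0,(n+1)\vbar].
\]
The per-stage loss is
\[
 g_n(b)=\E\Bigl[\,\min_{x\text{ feasible}}\E[L_x\mid Z]\Bigr].
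\]
Let $B_s$ be the capacity held by $\SPM$ when $s$ periods remain.

\begin{lemma}[One-period losses]\label{lem:loss}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Reg_T(\SPM;b_T)=\sum_{n=0}^{T-1}\E\,g_n(B_{n+1})$.
\item Let $x$ be feasible, let $\lambda$ be a price for $(b-x\beta a^J,W)$, and
put $q=a^J\cdot\lambda$. Then $L_x\le\beta(R-q)^+$ if $x=0$, and
$L_x\le\beta(q-R)^+$ if $x=1$.
\item $\E\bigl[L_0\,\1\{\beta a^J\not\le b\}\bigr]\le d\vbar/(n+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) When both actions are feasible,
$\E[L_1-L_0\mid Z]=\Phi_n(b)-\Phi_n(b-\beta a^J)-V$. By \eqref{eq:spm}, the
action $X$ of $\SPM$ attains the minimum in $g_n(b)$. Hence
\[
 g_n(b)=\Phi_{n+1}(b)-\E\bigl[XV+\Phi_n(b-X\beta a^J)\bigr].
\]
The current request is independent of $B_{n+1}$, so we may set $b=B_{n+1}$ and
take expectations. The sum over $n$ telescopes to the regret.

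(ii) Use $\lambda$ as a trial point in \eqref{eq:dual} for
$\OPT_{n+1}(b;Z,W)$. This gives
\[
 \OPT_{n+1}(b;Z,W)\le\OPT_n(b-x\beta a^J;W)+x\beta q+\beta(R-q)^+ .
\]
Thus $L_x\le\beta[(R-q)^+-x(R-q)]$, which is the claim.

(iii) We adapt the symmetry argument in \citet[Appendix~A.1]{Zhang2026a}. Let
$x^*$ be optimal for $\OPT_{n+1}(b;Z,W)$, and let $D_i$ be the drop in this
value when request $i$ is deleted. Then $D_i\le\vbar x_i^*$. For each resource
$j$, the requests with $\beta_ia_j^{J_i}>b_j$ have $\sum x_i^*\le1$, since
otherwise they would use more than $b_j$. Therefore
\[
 \sum_{i=1}^{n+1}D_i\,\1\{\beta_ia^{J_i}\not\le b\}\le d\vbar .
\]
The $n+1$ terms have the same distribution, and the term of the current request
is $L_0\1\{\beta a^J\not\le b\}$.
\end{proof}

\subsection{One band contains all typical cutoffs}

A \emph{tail} is a set of the form $(r,\infty)$ or $[r,\infty)$. A sequence $W$
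of $n$ requests is \emph{$\eps$-typical} if
\begin{equation}\label{eq:typical}
 \Bigl|\frac1n\sum_{i=1}^n\beta_i\1\{J_i=k,\ R_i\in H\}-\mu_k(H)\Bigr|\le\eps
 \qquad\text{for every type $k$ and tail $H$.}
\end{equation}
The next statement is deterministic and does not use Assumption~\ref{ass:mass}.

\begin{proposition}[Cutoff band]\label{prop:band}
There is a constant $\kappa$, depending only on $a^1,\dots,a^K$, with the
following property. Given $n\ge1$, $\eps>0$, and $b\in\R_+^d$, let $\mathcal P$
be the set of all prices for all pairs $(\tilde b,W)$ such that
$\tilde b\in\R_+^d$, $\|\tilde b-b\|_\infty\le n\eps$, and $W$ is an
$\eps$-typical sequence of length $n$. If $\mathcal P\neq\emptyset$, put
\[
 q_k^-=\inf_{\lambda\in\mathcal P}a^k\cdot\lambda,
 \qquad
 q_k^+=\sup_{\lambda\in\mathcal P}a^k\cdot\lambda\le\infty .
\]
Then each open interval $I_k=(q_k^-,q_k^+)$ satisfies $\mu_k(I_k)\le\kappa\eps$.
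\end{proposition}

\begin{proof}
The \emph{pattern} of $y\in\R^d$ is the list of signs, in $\{-1,0,1\}$, of the
numbers $y_1,\dots,y_d$ and $a^1\cdot y,\dots,a^K\cdot y$. Fix a finite set
$\mathcal Y\subset\R^d$ containing one vector of each pattern that occurs, and
set
\[
 \kappa=\max\Bigl\{\frac{2\|y\|_1+2\sum_l|a^l\cdot y|}{|a^k\cdot y|}:\
 y\in\mathcal Y,\ 1\le k\le K,\ a^k\cdot y\ne0\Bigr\}.
\]

Take $\lambda,\lambda'\in\mathcal P$, with cutoffs $q_k,q_k'$. Let $M_k$ be the
$\mu_k$-mass strictly between $q_k$ and $q_k'$. It suffices to show that
$M_k\le\kappa\eps$, because $I_k$ is an increasing union of such open
intervals.

Choose an optimal solution for each of the two underlying problems. Let $nu_k$
and $nu_k'$ be the total sizes of type $k$ that they accept, and put
$w=\sum_k(u_k-u_k')a^k$. If $q_k<q_k'$, complementary slackness and
\eqref{eq:typical} give
\[
 u_k-u_k'\ \ge\ \mu_k((q_k,\infty))-\mu_k([q_k',\infty))-2\eps\ =\ M_k-2\eps .
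\]
If $\lambda_j<\lambda_j'$, then $\lambda_j'>0$, so the second solution exhausts
resource $j$. The two capacities differ by at most $2n\eps$, and hence
$w_j\le2\eps$. Exchanging the two problems covers the opposite orderings, so
for all $k$ and $j$,
\begin{equation}\label{eq:signs}
 \sgn(q_k'-q_k)\,(u_k-u_k')\ge M_k-2\eps,
 \qquad
 \sgn(\lambda_j'-\lambda_j)\,w_j\le2\eps .
\end{equation}

Now let $y\in\mathcal Y$ have the pattern of $\lambda'-\lambda$. Multiply the
inequalities in \eqref{eq:signs} by $|a^k\cdot y|$ and $|y_j|$ respectively,
and sum:
\[
 \sum_k|a^k\cdot y|\,(M_k-2\eps)
 \ \le\ \sum_k(a^k\cdot y)(u_k-u_k')
 \ =\ y\cdot w
 \ \le\ 2\eps\|y\|_1 .
\]
All $M_k$ are nonnegative, so $M_k\le\kappa\eps$ whenever $a^k\cdot y\ne0$. If
$a^k\cdot y=0$, then $q_k=q_k'$ and $M_k=0$.
\end{proof}

\subsection{Concentration and summation}

For $n\ge2$, put $\eps_n=3\betamax\sqrt{\log n/n}$. The following estimate is
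standard.

\begin{lemma}[Concentration]\label{lem:conc}
A sequence of $n\ge2$ i.i.d.\ requests is $\eps_n$-typical with probability at
least $1-4Kn^{-3}$.
\end{lemma}

\begin{proof}
For each $k$, cut the line at the $i/n$-quantiles of $\mu_k/\mu_k(\R)$,
$1\le i<n$. Each remaining open interval has $\mu_k$-mass at most $\betamax/n$.
Consider the at most $2n$ sets consisting of $\emptyset$, $\R$, and the tails
that start at a cut point. Every tail lies between two of these sets whose
masses differ by at most $\betamax/n$.

By the inequality of \citet{Hoeffding1963}, an average of $n$ independent
variables in $[0,\betamax]$ deviates from its mean by more than $\betamax t$
with probability at most $2e^{-2nt^2}$. Take $t=\sqrt{2\log n/n}$ and apply a
union bound over the types and the listed sets. With probability at least
$1-4Kn^{-3}$, the error in \eqref{eq:typical} is at most $\betamax t$ on each
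listed set. By monotonicity it is then at most $\betamax(t+1/n)\le\eps_n$ on
every tail.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $n_0\ge2$ such that, for all $n\ge n_0$,
\[
 n\eps_n\ge\betamax\max_k\|a^k\|_\infty,
 \qquad \kappa\eps_n<m,
 \qquad 4Kn^{-3}<1 .
\]
Fix $n\ge n_0$ and $b\in\R_+^d$. Typical sequences exist by
Lemma~\ref{lem:conc}, so Proposition~\ref{prop:band} with $\eps=\eps_n$ gives
bands $I_k=(q_k^-,q_k^+)$. They depend on neither $Z$ nor $W$. Let
\[
 \delta_k(r)=\min\{(r-q_k^-)^+,\ (q_k^+-r)^+\}
\]
be the distance from $r$ to $\R\setminus I_k$.

Suppose that $\beta a^J\le b$. Both $b$ and $b-\beta a^J$ are within $n\eps_n$
of $b$. So whenever $W$ is $\eps_n$-typical, the prices in
Lemma~\ref{lem:loss}(ii) belong to $\mathcal P$, and
\[
 L_0\le\beta(R-q_J^-)^+,
 \qquad
 L_1\le\beta(q_J^+-R)^+ .
\]
For other $W$, both losses are at most $(n+1)\vbar$. By Lemma~\ref{lem:conc},
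\[
 \min_{x\in\{0,1\}}\E[L_x\mid Z]\le\beta\,\delta_J(R)+4K\vbar(n+1)n^{-3}.
\]
Average over $Z$, using Lemma~\ref{lem:loss}(iii) on the event
$\beta a^J\not\le b$. By the definition of $\mu_k$,
\begin{equation}\label{eq:stage}
 g_n(b)\le\E[\beta\,\delta_J(R)]+\frac Cn
 =\sum_{k=1}^K\int_{I_k\cap S_k}\delta_k\,\mathrm d\mu_k+\frac Cn .
\end{equation}

Since $\mu_k(I_k)\le\kappa\eps_n<m$, some point of $S_k$ lies outside $I_k$.
From any $r\in I_k\cap S_k$, move a distance $\delta_k(r)$ toward that point.
The open segment traversed lies in $I_k$ by the definition of $\delta_k$, and
it lies in $S_k$ because $S_k$ is an interval. Assumption~\ref{ass:mass}
therefore gives $c\,\delta_k(r)^{\pp}\le\mu_k(I_k)\le\kappa\eps_n$. Inserting
this in \eqref{eq:stage},
\[
 g_n(b)\le K\kappa\eps_n\Bigl(\frac{\kappa\eps_n}{c}\Bigr)^{1/\pp}+\frac Cn
 \le C\Bigl(\frac{\log n}{n}\Bigr)^{(\pp+1)/(2\pp)},
\]
uniformly in $b$. For $n<n_0$ we have $g_n\le n_0\vbar$.
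Lemma~\ref{lem:loss}(i) now yields
\[
 \Reg_T(\SPM;b_T)\le n_0^2\,\vbar
 +C(\log(eT))^{(\pp+1)/(2\pp)}\sum_{n=1}^Tn^{-(\pp+1)/(2\pp)} .
\]
The last sum is at most $\log(eT)$ if $\pp=1$, and at most
$\frac{2\pp}{\pp-1}T^{1/2-1/(2\pp)}$ if $\pp>1$.
\end{proof}

\section{Lower bound}\label{sec:lower}

\citet[Theorem~4.2]{Zhang2026a} shows that the power of $T$ in
Theorem~\ref{thm:main} is optimal. We keep that paper's instance and its two
scenarios of low and high future demand. Charging the regret to individual
requests through \eqref{eq:dual} shortens the calculation.

\subsection{The one-resource family}

Fix $\pp>1$, and let $d=K=1$ and $a^1=1$. Put $V=1+U$ and $\beta=2-Y$, where
$U\sim\mathrm{Unif}[0,1]$ and $Y\sim\mathrm{Beta}(\pp-1,\pp-1)$ are
independent. The capacity is $b_T=T\,\E\beta=3T/2$.

The measure $\mu_1$ has support $[1/2,2]$ and density
$\E[\beta^2\1\{1/r\le\beta\le2/r\}]$ at $r$. This density is at least a
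constant times $\min\{r-1/2,\,2-r\}^{\pp-1}$, so Assumption~\ref{ass:mass}
holds. Also $R-1/2=(2U+Y)/(2\beta)$ with $1\le\beta\le2$, and therefore
\begin{equation}\label{eq:corner}
 \Prob(R\le1/2+h)\asymp h\cdot h^{\pp-1}=h^{\pp}\qquad\text{as }h\downarrow0 .
\end{equation}

\subsection{The matching lower bound}

\begin{theorem}[\citealp{Zhang2026a}]
For this family there is $c_{\pp}>0$ such that, for all large $T$, every online
policy, possibly randomized, has regret at least $c_{\pp}T^{1/2-1/(2\pp)}$.
\end{theorem}

\begin{proof}
Let $\lambda$ be the smallest price for the capacity $b_T$ and the whole
arrival sequence. The decisions of the policy satisfy
$\sum_t\beta_tx_t\le b_T$, so \eqref{eq:dual} gives
\[
 \OPT_T-\sum_tV_tx_t\ge\sum_t\Gamma_t,
 \qquad
 \Gamma_t=\beta_t\bigl[(1-x_t)(R_t-\lambda)^++x_t(\lambda-R_t)^+\bigr]\ge0 .
\]
Put $h=T^{-1/(2\pp)}$, with $T$ large enough that $h\le1/2$, and let
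$\beta_t'=\beta_t\1\{R_t\ge1/2+2h\}$. By complementary slackness, $\lambda=0$
on the event $G_-=\{\sum_t\beta_t<b_T\}$, and $\lambda\ge1/2+2h$ on the event
$G_+=\{\sum_t\beta_t'>b_T\}$. Thus, if $R_t\le1/2+h$, rejecting request $t$
gives $\Gamma_t\ge h$ on $G_-$, and accepting it gives $\Gamma_t\ge h$ on
$G_+$.

By \eqref{eq:corner}, $\E\beta-\E\beta'=O(T^{-1/2})$ and
$\Var\beta'\to\Var\beta>0$. Fix $t\le T/2$. Let $F_t$ be the event that
$\sum_{i<t}\beta_i$ and $\sum_{i<t}\beta_i'$ are both within $2\sqrt T$ of
their means. Each summand has variance at most $1$, so Chebyshev's inequality
gives $\Prob(F_t)\ge1/2$. There is a constant $C$ such that, on $F_t$ and for
any value of $Z_t$,
\[
 \sum_{i>t}(\beta_i-\E\beta)<-C\sqrt T\ \Longrightarrow\ G_-,
 \qquad
 \sum_{i>t}(\beta_i'-\E\beta')>C\sqrt T\ \Longrightarrow\ G_+ .
\]
Each sum has at least $T/2$ uniformly bounded i.i.d.\ terms with variance
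bounded away from zero. By the central limit theorem for triangular arrays,
each premise has probability at least some $\gamma>0$, uniformly in $t\le T/2$
and large $T$. The premises are independent of $(Z_1,\dots,Z_t,x_t)$, and $F_t$
is independent of $Z_t$. Hence
\[
 \E\Gamma_t\ge\gamma h\,\Prob(F_t)\,\Prob(R\le1/2+h),
\]
which is at least a constant times $h^{\pp+1}$ by \eqref{eq:corner}. Summing
over $t\le T/2$ gives regret at least a constant times
$Th^{\pp+1}=T^{1/2-1/(2\pp)}$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

For the sample-path marginal policy, random sizes need no separate analysis
once ratios are weighted by size. Degeneracy can place the cutoffs of two
typical futures far apart, but the mass between them is at most a constant
times the sampling error. Assumption~\ref{ass:mass} is used once, to turn that
mass into a distance.

The constant $\kappa$ exists because there are finitely many consumption
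directions. \citet{Zhang2026a} asks about requests whose consumption vectors
are random in direction as well. The list of sign patterns is then infinite,
and the argument given here does not answer that question.

\end{document}
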